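\documentclass[a4paper]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\Pf}{\mathfrak{P}}
\newcommand{\Qf}{\mathfrak{Q}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\CG}{\mathbf{C}^{G_{\Qf}}}
\newcommand{\CSG}{\mathbf{C}_S^{G_{\Qf}}}
\newcommand{\ls}{\lambda_*}
\newcommand{\hs}{\hat\sigma}
\newcommand{\Ber}{\operatorname{Ber}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{propo}{Proposition}

\begin{document}

\title{A Threshold for the Leading Constant of PAC-Bayesian Bounds on the Confusion Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study PAC-Bayes bounds that compare the operator norm of the confusion matrix of a Gibbs classifier with $\lambda$ times its empirical value. For the misclassification rate, the choice of $\lambda>1$ only affects constants. For the confusion matrix, we show that it decides how the bound grows with the number $Q$ of classes. There is an explicit threshold $\ls=1.2004\ldots$ below which the optimal complexity term is of order $\sqrt Q$. Just above it, the order is $Q^{1/4}$, up to a factor $\sqrt{\ln Q}$. For $\lambda>3$, it is $\ln Q$. For $\lambda=1$, we replace the product $Q\cdot KL$ in the bound of Morvant, Ko\c co and Ralaivola by the sum $\sqrt Q+KL$, and we prove that $\sqrt Q$ is necessary.
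\end{abstract}

\textbf{Keywords:} PAC-Bayes generalization bounds, Confusion Matrix, Gibbs Classifier, Fast Rates, Lower Bounds

\section{Introduction}

PAC-Bayesian theory \citep{McA} gives guarantees for the Gibbs classifier, which draws a classifier from a posterior distribution $\Qf$ each time it has to predict. The guarantees hold for all posteriors at once, at the price of the divergence from $\Qf$ to a prior $\Pf$. Some of the most useful ones are multiplicative: the true risk is at most $\lambda$ times the empirical risk, plus a term inversely proportional to the sample size \citep{Cat}. Any $\lambda>1$ will do, and choosing it is a matter of tuning.

In multiclass problems, one also wants to know which classes are mistaken for which. \citet{MKR} therefore measure a Gibbs classifier by the operator norm of its confusion matrix. This criterion has been studied through stability \citep{MR} and minimized by boosting \citep{KC}. The bound of \citet{MKR} needs more than $8Q$ examples in each of the $Q$ classes, and it multiplies the divergence by $Q$. Both features persist in its recent applications to robust fairness \citep{Jin} and long-tailed recognition \citep{Zhu}. \citet{ASG} control the whole distribution of error types, with a complexity term roughly linear in their number.

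We ask what the multiplicative bounds are for this criterion, and whether $\lambda$ still plays a minor role. It does not: the exponent of $Q$ in the best possible bound jumps from $1/2$ to $1/4$ at a constant that we determine, and the dependence is only logarithmic for $\lambda>3$. In particular, a number of examples per class of order $KL+\ln Q$ certifies the norm up to a constant factor and any fixed additive error. As far as we know, the question has not been raised before. It is specific to the quantity chosen by \citet{MKR}, the norm of an \emph{average} of confusion matrices. For the average of the norms, $Q$ plays no role at all.

Our proofs borrow several ideas. Randomizing singular vectors inside a PAC-Bayes argument is done with Gaussian vectors by \citet{CG}. Drawing a second voter at the price of a second divergence is due to \citet{Lac}. Replacing a posterior by a few draws is Maurey's method \citep{Pis}, used for votes by \citet{SFBL}. Treating large and small coordinates separately recalls \citet{FKS}. The logarithmic bound imitates the $L^2$ inequality between an increasing process and its compensator \citep{BDG,Gar}. The threshold relies on a Poisson comparison of the kind proved by \citet{Pin}.

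Sec.~\ref{sec:not} fixes the notation and Sec.~\ref{sec:usual} recalls the known bounds. Our results are stated in Sec.~\ref{sec:main}. The upper bounds are proved in Sec.~\ref{sec:up} and the lower bounds in Sec.~\ref{sec:low}. Sec.~\ref{sec:disc} lists what remains open.

\section{Setting and Notations}\label{sec:not}

\subsection{General Problem Setting}

Let $\Df$ be a distribution on $X\times Y$, where $Y=\{1,\dots,Q\}$ and $Q\ge2$. The sample $S$ contains $m_p\ge1$ examples of class $p$, and $m_-=\min_pm_p$. We always condition on the labels. Thus the $m_p$ are fixed, and the inputs are independent draws from the class-conditional distributions. Our upper bounds carry over to {\it i.i.d.} samples by integration.

The prior $\Pf$ and the posterior $\Qf$ are distributions on a family $\mathcal F$ of classifiers $f:X\to Y$. The true confusion matrix $\Cb^f$ has zero diagonal and entries $\PR(f(\mathbf x)=q\mid y=p)$ for $p\ne q$. The empirical matrix $\Cb^f_S$ uses the frequencies among the $m_p$ examples of class $p$ instead. For the Gibbs classifier,
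\[
\CG=\E_{f\sim\Qf}\Cb^f\qquad;\qquad \CSG=\E_{f\sim\Qf}\Cb_S^f .
\]

\subsection{Conventions and Basics on Matrices}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $z_+=\max(z,0)$. Inequalities between vectors are entrywise. The vector $w_H$ is $w$ with the coordinates outside $H$ set to zero. The dilation
\[
\mathcal S(\Cb)=\begin{pmatrix}\mathbf 0&\Cb\\ \Cb^\top&\mathbf 0\end{pmatrix}
\]
has norm and largest eigenvalue $\|\Cb\|$. We call its $2Q$ indices \emph{vertices}, so each entry of $\Cb$ corresponds to one unordered pair of vertices. If $\Cb$ is nonnegative, its leading singular vectors and the leading eigenvector of $\mathcal S(\Cb)$ can be chosen nonnegative.

\section{The Usual PAC-Bayes Theorems}\label{sec:usual}

The next two statements serve only for comparison. Each holds with probability at least $1-\delta$, for all $\Qf$ simultaneously. First, for the misclassification rate $R$ on an {\it i.i.d.} sample of size $m$ and any $\lambda>1$, \citet[Th.~1.2.6]{Cat} gives
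\[
R(G_\Qf)\le\lambda R_S(G_\Qf)+\frac{c_\lambda}{m}\Big[KL(\Qf\|\Pf)+\ln\frac1\delta\Big].
\]
Second, for $m_->8Q$, the bound of \citet{MKR} reads
\begin{equation}\label{eq:mkr}
\|\CG\|\le\|\CSG\|+\sqrt{\frac{8Q}{m_--8Q}\Big[KL(\Qf\|\Pf)+\ln\frac{m_-}{4\delta}\Big]} .
\end{equation}
It is derived from a bound on $\|\CSG-\CG\|$, and that route cannot avoid requiring of the order of $Q$ examples per class. Indeed, if the classes have equal sizes and $f$ sends half of each to label $1$, then $\E\|\Cb_S^f-\Cb^f\|^2=(Q-1)/(4m_-)$.

The standard tool that we do use follows from Markov's inequality and the change of measure of \citet{DV}.

\begin{lemma}\label{lem:dv}
Let $\mu$ be a distribution on a space $\Omega$, chosen independently of $S$. Suppose that $\E_S\,e^{Z(\omega,S)}\le M$ for all $\omega\in\Omega$. Then, with probability at least $1-\delta$, every distribution $\nu$ on $\Omega$ satisfies $\E_{\omega\sim\nu}Z(\omega,S)\le KL(\nu\|\mu)+\ln(M/\delta)$.
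\end{lemma}

\section{Multiplicative Bounds on the Confusion Matrix}\label{sec:main}

\subsection{Definitions and Setting}

For $\lambda>1$, let $\psi_\lambda(Q)$ be the infimum of the numbers $\psi$ such that, for all $\Df$, $\mathcal F$, $\Pf$, all class sizes and all $\delta\in(0,1]$,
\[
\PR\bigg\{\forall\Qf,\ \|\CG\|\le\lambda\|\CSG\|+\frac{\psi}{m_-}\Big[KL(\Qf\|\Pf)+\ln\frac e\delta\Big]\bigg\}\ge1-\delta .
\]
Put $\Lambda(\lambda,t)=(\lambda-1)\big(\lambda^2(1+1/t)-1\big)$ and
\begin{equation}\label{eq:star}
\ls=\max\big\{\lambda>1:\ e^{-t}\ge\Lambda(\lambda,t)\text{ for some }t>0\big\}.
\end{equation}
Since $e^{-4/5}>0.448=\Lambda(6/5,4/5)$, we have $\ls>6/5$, and the maximum is attained by compactness. By continuity, $e^{-t}\le\Lambda(\ls,t)$ for all $t>0$, with equality at some $t_*$. Numerically, $\ls=1.2004\ldots$ and $t_*=0.802\ldots$

\subsection{Main Result: The Threshold}

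\begin{theorem}\label{th:main}
As $Q\to\infty$, with implied constants depending only on $\lambda$:
\begin{enumerate}
\item[(a)] if $1<\lambda<\ls$, then $\psi_\lambda(Q)=\Theta(\sqrt Q)$;
\item[(b)] if $\lambda>\ls$, then $\psi_\lambda(Q)=O(Q^{1/4}\sqrt{\ln Q})$, and if moreover $\lambda\le1.21$, then $\psi_\lambda(Q)=\Omega(Q^{1/4})$;
\item[(c)] if $\lambda>3$, then $\psi_\lambda(Q)=\Theta(\ln Q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds in (a) and (c) follow from Corollary~\ref{cor:sqrt} and Theorem~\ref{th:log} below, and the one in (b) is proved in Section~\ref{sec:quarter}. The lower bounds are proved in Section~\ref{sec:low}.
\end{proof}

In cases (a) and (c), the term in $Q$ is in fact added to the divergence instead of multiplying it.

\begin{theorem}\label{th:log}
For every $\lambda>3$ there is a constant $c_\lambda$ such that, for all $Q$, $\Df$, $\mathcal F$, $\Pf$ and $\delta\in(0,1]$,
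\[
\PR\bigg\{\forall\Qf,\ \|\CG\|\le\lambda\|\CSG\|+\frac{c_\lambda}{m_-}\Big[KL(\Qf\|\Pf)+\ln\frac Q\delta\Big]\bigg\}\ge1-\delta .
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:log}.\end{proof}

\subsection{Leading Constant One}

The next bound is directly comparable with \eqref{eq:mkr}. It needs no condition on $m_-$.

\begin{theorem}\label{th:add}
For all $Q$, $\Df$, $\mathcal F$, $\Pf$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every $\Qf$ satisfies
\[
\|\CG\|\le\|\CSG\|+\sqrt{\frac{8\min(1,\|\CG\|)}{m_-}\Big[KL(\Qf\|\Pf)+\sqrt Q+\ln\frac2\delta\Big]} .
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:add}.\end{proof}

\begin{cor}\label{cor:sqrt}
On the same event, for all $\Qf$ and all $\lambda>1$,
\[
\|\CG\|\le\lambda\|\CSG\|+\frac{2\lambda^2}{(\lambda-1)m_-}\Big[KL(\Qf\|\Pf)+\sqrt Q+\ln\frac2\delta\Big].
\]
\end{cor}
\begin{proof}
Use $\sqrt{8xy}\le(1-1/\lambda)x+2y/(1-1/\lambda)$ with $x=\|\CG\|$.
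\end{proof}

The term $\sqrt Q$ of Theorem~\ref{th:add} is necessary, even for posteriors very close to the prior.

\begin{propo}\label{prop:add}
There are absolute constants $c_1,c_2>0$ with the following property. If $Q\ge c_1$ and all classes have $m_-\ge c_1\sqrt Q$ examples, there are $\Df$, $\mathcal F$ and $\Pf$ for which, with probability at least $3/4$, some $\Qf$ with $KL(\Qf\|\Pf)\le\ln2$ satisfies
\[
\|\CG\|\ge\|\CSG\|+c_2\sqrt{\sqrt Q/m_-}\,.
\]
\end{propo}
\begin{proof}See the Appendix.\end{proof}

\section{Proof of the Upper Bounds}\label{sec:up}

From now on we abbreviate
\[
n=m_-,\qquad K=KL(\Qf\|\Pf),\qquad\sigma=\|\CG\|,\qquad\hs=\|\CSG\| .
\]

\subsection{Concentration Inequality for Random Test Matrices}

A \emph{test matrix} is a measurable map $\T:\Omega\times\mathcal F\to[0,1]^{Q\times Q}$. It may depend on $\Df$ but not on $S$. Given a fixed $\mu$ on $\Omega$, we call $KL(\nu\|\mu)$ the \emph{cost} of $\nu$.

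\begin{lemma}\label{lem:test}
With probability at least $1-\delta$, the following holds for all $\nu$ and $\Qf$. Draw $(\omega,f)\sim\nu\otimes\Qf$, and let $a=\E\langle\T,\Cb^f\rangle$, $\hat a=\E\langle\T,\Cb_S^f\rangle$ and $\kappa=K+KL(\nu\|\mu)+\ln(3/\delta)$. Then
\[
a\le\hat a+\sqrt{3a\kappa/n},\qquad\text{hence}\qquad(1-\eta)a\le\hat a+\frac{\kappa}{\eta n}\quad\text{for all }\eta>0.
\]
\end{lemma}
\begin{proof}
Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, any bounded variable $Z\ge0$ satisfies
\begin{equation}\label{eq:left}
\E e^{\E Z-Z}\le e^{\E Z^2/2}.
\end{equation}
Fix $(\omega,f)$, and let $\alpha=\langle\T,\Cb^f\rangle$ and $\hat\alpha=\langle\T,\Cb_S^f\rangle$. Then $\hat\alpha$ has mean $\alpha$ and is a sum of independent terms in $[0,1/n]$, one per example. Therefore
\begin{equation}\label{eq:mgf}
\E_S\,e^{sn(\alpha-\hat\alpha)}\le e^{s^2n\alpha/2}\qquad(s\ge0).
\end{equation}
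By Chernoff's method, $Z=n(\alpha-\hat\alpha)_+^2/(2\alpha)$, with $0/0=0$, satisfies $\PR(Z>z)\le e^{-z}$. Thus $\E_Se^{2Z/3}\le3$, and Lemma~\ref{lem:dv} gives $\E[(\alpha-\hat\alpha)_+^2/\alpha]\le3\kappa/n$. The Cauchy--Schwarz inequality concludes.
\end{proof}

Taking for $\T$ the product of the leading singular vectors of $\Cb^f$ bounds $\E_{f\sim\Qf}\|\Cb^f\|$ in terms of $\E_{f\sim\Qf}\|\Cb_S^f\|$ with no dependence on $Q$. The difficulty with $\CG$ is that its singular vectors depend on the whole posterior, and through it on the sample.

We pay for these vectors by rounding them at random. For $z\in[0,1]^N$, let $\Ber(z)$ be the law of a $0/1$ vector with independent coordinates and mean $z$. Under a prior whose coordinates are independent and equal to $1$ with probability $\epsilon/(1+\epsilon)$, the cost of $\Ber(z)$ is at most
\begin{equation}\label{eq:ber}
\sum_iz_i\ln\frac{z_i}{\epsilon}+N\epsilon\ \le\ \frac{\|z\|^2}{e\epsilon}+N\epsilon .
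\end{equation}

\subsection{Proof of Theorem \ref{th:add}}\label{sec:add}

Let $u,v\ge0$ be unit vectors with $\CG v=\sigma u$. Draw independently $U\sim\Ber(u)$, $V,V'\sim\Ber(v)$ and $g\sim\Qf$. With $\epsilon=(eQ)^{-1/2}$, each vector costs at most $2\sqrt{Q/e}$, and $g$ costs $K$. We apply Lemma~\ref{lem:test}, at level $\delta/2$, to two test matrices.

For $\T=UV^\top$, we have $a=\sigma$ and $\hat a\le\hs$, so $\sigma\le\hs+\sqrt{3\sigma\kappa/n}$.

The matrix $\T=(\Cb^gV')V^\top$ also has entries in $[0,1]$, because the rows of $\Cb^g$ sum to at most $1$. Its mean is $\sigma uv^\top$. Hence $a=\sigma^2$ and $\hat a\le\sigma\hs$, so $\sigma\le\hs+\sqrt{3\kappa/n}$.

In both cases, $3\kappa\le6K+12\sqrt{Q/e}+3\ln(6/\delta)\le8[K+\sqrt Q+\ln(2/\delta)]$.\qed

\subsection{Reduction to Rare Confusions}\label{sec:red}

This step is common to Theorem~\ref{th:log}, for which we put $\Gamma=K+\ln(Q/\delta)$, and to Theorem~\ref{th:main}(b), for which we put $\Gamma=Q^{1/4}\sqrt{\ln Q}\,[K+\ln(e/\delta)]$. Fix a small $\eta\in(0,1/2)$ depending only on $\lambda$. The letter $c$ denotes constants depending only on $\eta$, while the constants in $O(\cdot)$ are absolute. In both cases $1+K+\ln(Q/\delta)\le c\Gamma$.

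We use at most six probabilistic statements, each at level $\delta/6$, and work on the event where they all hold. Suppose that some posterior satisfies
\begin{equation}\label{eq:contra}
\sigma>\lambda\hs\qquad\text{and}\qquad n\sigma\ge c_0\Gamma .
\end{equation}
It suffices to reach a contradiction when $c_0=c_0(\eta)$ is large. We choose $c_0$ last, so every term $c\Gamma/n$ below is at most $\eta^2\sigma$.

Since $\lambda>6/5$, we have $\sigma-\hs\ge\sigma/6$. Theorem~\ref{th:add} then yields both $n\sigma\le c(\sqrt Q+\Gamma)$ and $n\sigma\le c\sqrt n\,\Gamma$. For large $c_0$, it follows that
\begin{equation}\label{eq:range}
1\le n\sigma\le c\sqrt Q\qquad\text{and}\qquad n\ge1/\eta .
\end{equation}
So $\bar\sigma=\lceil n\sigma\rceil/n\in[\sigma,2\sigma]$ takes one of at most $c\sqrt Q$ fixed values.

Let $\A=\mathcal S(\CG)$ and $\hat\A=\mathcal S(\CSG)$, and let $w^0\ge0$ be a unit vector with $\A w^0=\sigma w^0$. Number the vertices so that $w^0_1\ge w^0_2\ge\cdots$. Round each coordinate down to a multiple of $\eta/Q$ to get $w$. Then $\|w-w^0\|\le\eta$, and $w^0_j\le2w_j$ whenever $w_j>0$. The \emph{record of length $s$} consists of $\bar\sigma$, $s$, the ordered list of the first $s$ vertices, and $w_1,\dots,w_s$. Choosing each of these items uniformly defines a fixed prior, under which a given record of length $s$ costs at most $c(s+1)\ln Q$.

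Put $\theta=4\ln Q/(\eta^2n)$, so that $\theta\le\sigma$. An entry $(p,q)$ is \emph{rare} for $f$ if $\Cb^f_{pq}\le\theta$. Let $\B^f$ and $\hat\B^f$ be the dilations of $\Cb^f$ and $\Cb^f_S$ restricted to the rare entries. Let $\B$ and $\hat\B$ be their means under $\Qf$.

\begin{lemma}\label{lem:rare}
Each of the following holds with probability at least $1-\delta$, for all $\Qf$:
\begin{align}
\E_{f\sim\Qf}\sum_{(p,q)\text{ not rare}}\big((1-\eta)\Cb^f_{pq}-(\Cb^f_S)_{pq}\big)_+&\le\frac{K+\ln(e/\delta)}{\eta n},\label{eq:freq}\\
\E_{f\sim\Qf}\sum_{(p,q)\text{ rare}}\big((\Cb^f_S)_{pq}-3\theta\big)_+&\le\frac{K+\ln(e/\delta)}{n}.\label{eq:spike}
\end{align}
\end{lemma}
\begin{proof}
Fix $f$ and a set $J$ of entries. Let $\alpha$ and $\hat\alpha$ be the sums of $\Cb^f$ and $\Cb_S^f$ over $J$. If no entry of $J$ is rare, \eqref{eq:mgf} gives
\[
\E_Se^{\eta n((1-\eta)\alpha-\hat\alpha)}\le e^{-\eta^2n\alpha/2}\le Q^{-2|J|}.
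\]
If all are rare, the inequality $e^z\le1+2z$ on $[0,1]$ gives
\[
\E_Se^{n(\hat\alpha-3\theta|J|)}\le e^{2n\alpha-3n\theta|J|}\le Q^{-2|J|}.
\]
A sum of positive parts is a maximum of sums over subsets, and $\sum_JQ^{-2|J|}\le(1+Q^{-2})^{Q^2}\le e$. Lemma~\ref{lem:dv} therefore applies with $M=e$.
\end{proof}

We have $w^\top\A w\ge(1-2\eta)\sigma$, and \eqref{eq:freq} gives $w^\top(\A-\B)w\le w^\top(\hat\A-\hat\B)w+\eta\sigma+c\Gamma/n$. Hence
\begin{equation}\label{eq:start}
\sigma\le w^\top\hat\A w+w^\top(\B-\hat\B)w+O(\eta)\sigma .
\end{equation}

\subsection{Proof of Theorem \ref{th:log}}\label{sec:log}

Describing all of $w$ is too costly. We reveal its coordinates one at a time, and test the entries at vertex $j$ with weights that depend only on the first $j$ coordinates. For $j<k$, define
\[
b_{jk}=\sum_{i\le j}\B_{ik}w_i,\qquad b_k=\sum_{i<k}\B_{ik}w_i,\qquad\hat b_k=\sum_{i<k}\hat\B_{ik}w_i,\qquad\bar w_j=\frac1j\sum_{i\le j}w_i .
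\]
By nonnegativity, $\|b\|\le\sigma$ and $\|\hat b\|\le\hs$. When $w_j>0$, we have $b_{jk}\le\sigma w^0_k\le2\sigma w_j$ and $w_j\le\bar w_j$, so
\[
t_{jk}=\frac{w_jb_{jk}}{\bar\sigma\,\bar w_j^2}\in[0,2].
\]

Fix $s$ with $w_s>0$. Let $\omega$ consist of the record of length $s$ and of $s$ independent draws $g_1,\dots,g_s$ from $\Qf$, which the prior draws from $\Pf$. This costs at most $cs\Gamma$, and the same prior serves for all $s$. For $j\le s$ and $k>j$, define $\tilde t_{jk}$ like $t_{jk}$, with $\frac1s\sum_l\B^{g_l}$ in place of $\B$. It is a function of $\omega$, and it has mean $t_{jk}$. It is a sum of $s$ independent nonnegative terms, each at most
\[
\frac1s\cdot\frac{w_j\,\theta j\bar w_j}{\bar\sigma\,\bar w_j^2}\le\frac\theta{\bar\sigma}\le1 .
\]
Thus $\E\tilde t_{jk}^{\,2}\le t_{jk}^2+t_{jk}\le3t_{jk}$. Since $z-z^2/4\le\min(1,z)\le z$,
\[
\eta(1-\eta)t_{jk}\le\E\min(1,\eta\tilde t_{jk})\le\eta t_{jk}.
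\]

Let the test matrix equal $\min(1,\eta\tilde t_{jk})$ on the entries $\{j,k\}$ with $j\le s$ and $k>j$ that are rare for $f$, and $0$ elsewhere. Lemma~\ref{lem:test} gives
\[
\sum_{j\le s}D_j\le\frac{cs\Gamma}n\le s\eta\sigma,\qquad\text{where}\quad D_j=\sum_{k>j}t_{jk}\big((1-\eta)^2\B_{jk}-\hat\B_{jk}\big).
\]
This holds for every $s$ with $w_s>0$, and $\bar w_j$ is nonincreasing. Summation by parts and Hardy's inequality $\sum_j\bar w_j^2\le4\|w\|^2$ yield $\sum_{j:w_j>0}\bar w_j^2D_j\le4\eta\sigma$. Multiplying by $\bar\sigma$, we get
\[
(1-\eta)^2\sum_{j<k}b_{jk}\B_{jk}w_j\le\sum_{j<k}b_{jk}\hat\B_{jk}w_j+8\eta\sigma^2 .
\]
With $b_{0k}=0$, the sum on the left is $\sum_{j<k}b_{jk}(b_{jk}-b_{j-1,k})\ge\frac12\|b\|^2$. The sum on the right is at most $\langle b,\hat b\rangle$, because $b_{jk}\le b_k$. Hence
\[
\|b-\hat b\|^2\le\|\hat b\|^2+O(\eta)\sigma^2\le\hs^2+O(\eta)\sigma^2 .
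\]
Finally, $w^\top(\B-\hat\B)w=2\langle w,b-\hat b\rangle$. So \eqref{eq:start} gives $\sigma\le3\hs+O(\sqrt\eta)\sigma$. For $\lambda>3$ and small $\eta$, this contradicts \eqref{eq:contra}.\qed

\subsection{Three Step Proof of the Upper Bound in Theorem \ref{th:main}(b)}\label{sec:quarter}

The constant $\ls$ enters through the function
\[
\phi(b,x)=\frac{b^2}{\ls}-\ls x^2+\frac{(b-\ls x)_+^2}{\ls(\ls-1)}\qquad(b,x\ge0).
\]
Let $\phi_\eta\ge\phi$ be the same function with the term $\ls x^2$ replaced by $\ls x\min(x,b/\eta^3)$. Both are at most $5b^2$ and nonincreasing in $x$. Moreover, $\phi_\eta$ is $(13b/\eta^3)$-Lipschitz in $x$.

\begin{lemma}\label{lem:poisson}
Let $Z$ be a finite sum of independent, bounded, nonnegative variables $Z_i$. If $\E Z=b>0$ and $\E Z_i\le\eta b$ for all $i$, then $\E\phi_\eta(b,Z)\le70\eta b^2$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

Put $\tau=Q^{-1/4}\sqrt{\ln Q}\le1$ and $\psi=\tau\sqrt Q=(\ln Q)/\tau$, so that $\Gamma=\psi[K+\ln(e/\delta)]$. Let $H=\{j:w_j^0>\tau\}$, and let $W$ be its complement. Then $|H|\le\tau^{-2}$ and $\|w_H\|_1\le1/\tau$. In this subsection,
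\[
b=(\B w_H)_W\qquad;\qquad\hat b=(\hat\B w_H)_W .
\]
Note that $b_k\le\sigma\tau$, $\|b\|\le\sigma$ and $\|\hat b\|\le\hs\|w_H\|$.

\paragraph{Step 1: entries inside $W$ and inside $H$.}
Given $z\in[0,1]^{2Q}$, draw $V\sim\Ber(z)$ and test each rare entry $\{j,k\}$ with $V_jV_k$. Lemma~\ref{lem:test} gives $(1-\eta)z^\top\B z\le z^\top\hat\B z+2\kappa/(\eta n)$. We use this twice. For $z=w_W/\tau$ and $\epsilon=1/\psi$, the cost \eqref{eq:ber} is at most $3\psi/\tau^2$. For $z=w_H$ and $\epsilon=1/Q$, it is at most $\psi+2$. So $w_W^\top(\B-\hat\B)w_W$ and $w_H^\top(\B-\hat\B)w_H$ are both at most $\eta\sigma+c\Gamma/n$, and \eqref{eq:start} becomes
\begin{equation}\label{eq:cross}
\sigma\le w^\top\hat\A w+2\langle w,b-\hat b\rangle+O(\eta)\sigma .
\end{equation}

\paragraph{Step 2: a better vector for the empirical matrix.}
Let $a=\sigma/\lambda\ge\hs$ and $w'=\max(w,\hat b/a)$, coordinatewise. Since $\hat\A$ is nonnegative and $\hat\A w\ge\hat b$,
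\[
a\|w'\|^2\ge w'^\top\hat\A w'\ge w^\top\hat\A w+2\langle w'-w,\hat b\rangle .
\]
Completing the square on $W$ turns this into
\[
w^\top\hat\A w-2\langle w,\hat b\rangle\le a\|w_H\|^2+\frac1a\sum_{k\in W}\big[(aw_k-\hat b_k)_+^2-\hat b_k^2\big].
\]
For real $y$ and $h$, we have $y_+^2-\ls(y-h)^2\le\ls h_+^2/(\ls-1)$. With $y=aw_k-\hat b_k$ and $h=b_k/\ls-\hat b_k$, this reads
\[
(aw_k-\hat b_k)_+^2-\hat b_k^2+2aw_kb_k\le\ls a^2w_k^2+(\ls-1)\hat b_k^2+\phi(b_k,\hat b_k).
\]
We sum over $k\in W$ and use $\|\hat b\|\le a\|w_H\|$ and $\|w\|\le1$. Then \eqref{eq:cross} yields
\begin{equation}\label{eq:phi}
\sigma\le\frac{\ls}{\lambda}\sigma+\frac\lambda\sigma\sum_{k\in W}\phi(b_k,\hat b_k)+O(\eta)\sigma .
\end{equation}

\paragraph{Step 3: the sum in \eqref{eq:phi} is at most $O(\eta)\sigma^2$.}
Let $\omega$ consist of the record of length $|H|$ and of $r=\lceil\sqrt Q\rceil$ independent draws $g_l$ from $\Qf$. Its law $\nu$ costs at most $rK+c\tau^{-2}\ln Q\le c\Gamma/\tau$. Define
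\begin{gather*}
d=\frac1r\sum_l(\B^{g_l}w_H)_W,\qquad\hat d=\frac1r\sum_l(\hat\B^{g_l}w_H)_W,\\
W'=\{k\in W:0<d_k\le2\tau\bar\sigma\},\qquad F=\sum_{k\in W'}\phi_\eta(d_k,\hat d_k).
\end{gather*}

First fix $\omega$ and let $S$ vary. Then $d$ and $W'$ are fixed, and $\hat d=\sum_i\xi_i$ is a sum of independent nonnegative vectors, one per example, with mean $d$. We have $\|\xi_i\|_1\le1/n$. We also have $\E\xi_i\le d/n\le\eta d$, by \eqref{eq:range} and because the examples of a class are identically distributed. Lemma~\ref{lem:poisson} gives $\E_SF\le70\eta\|d\|^2$.

Let $F^{(i)}$ be $F$ with $\xi_i$ replaced by zero. Then
\[
0\le F^{(i)}-F\le\zeta_i=13\eta^{-3}\sum_{k\in W'}d_k\xi_{ik},\qquad\sum_i\E\zeta_i^2\le\frac{c\tau\bar\sigma}{n}\|d\|^2 .
\]
The $i$-th increment of the Doob martingale of $F$ is $\E[\Delta_i\mid\xi_{<i}]-\Delta_i$, where $\Delta_i=\E[F^{(i)}-F\mid\xi_{\le i}]\in[0,\zeta_i]$. Applying \eqref{eq:left} conditionally to each increment, we obtain
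\[
\E_Se^{s(F-\E_SF)}\le\exp\big(cs^2\tau\bar\sigma\|d\|^2/n\big)\qquad(s\ge0).
\]
Take $s=\eta n/(c\tau\bar\sigma)$, with the same $c$; this value depends only on the record. Then $\E_S\exp\big(s(F-71\eta\|d\|^2)_+\big)\le2$, and Lemma~\ref{lem:dv} gives
\begin{equation}\label{eq:F}
\E_\nu\big(F-71\eta\|d\|^2\big)_+\le c\sigma\Gamma/n\le\eta\sigma^2 .
\end{equation}

Now fix $S$ and let the draws vary. The coordinates of $\B^gw_H$ are at most $\theta/\tau$, so
\[
\E_\nu\|d-b\|^2\le\frac{\theta}{r\tau}\|b\|_1\le\frac{\sqrt2\,\theta\sigma}{\tau}\le\frac{c\sigma\Gamma}n .
\]
For $\hat d$, split each entry $z$ of $\hat\B^g$ as $\min(z,3\theta)+(z-3\theta)_+$. The first part obeys the same variance bound, up to a factor $3$. By \eqref{eq:spike}, the second adds at most $c\Gamma/n$ to $\E_\nu\|\hat d-\hat b\|$. Thus $\E_\nu\|d-b\|$ and $\E_\nu\|\hat d-\hat b\|$ are $O(\eta)\sigma$. By \eqref{eq:F} and Markov's inequality, some value of the draws satisfies
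\[
\|d-b\|+\|\hat d-\hat b\|\le O(\eta)\sigma\qquad\text{and}\qquad F\le O(\eta)\sigma^2 .
\]

If $k\in W\setminus W'$, then $d_k=0$ or $d_k>2b_k$. In both cases $\phi(d_k,\hat d_k)\le5d_k^2\le20(d_k-b_k)^2$. Hence $\sum_{k\in W}\phi(d_k,\hat d_k)\le O(\eta)\sigma^2$. The gradient of $\phi$ at $(b,x)$ is $O(b+x)$. By the Cauchy--Schwarz inequality, replacing $(d,\hat d)$ with $(b,\hat b)$ therefore changes this sum by $O(\eta)\sigma^2$.

Inequality \eqref{eq:phi} now gives $1\le\ls/\lambda+O(\lambda\eta)$. This is false for $\lambda>\ls$ and small $\eta$.\qed

\section{Proof of the Lower Bounds}\label{sec:low}

In all our examples, class $p$ is uniform on $\{p\}\times[0,1]$ and has $n$ examples. We describe a classifier by its mistakes; it is correct elsewhere. In this section $n=Q^2$, and equivalences $\sim$ hold in probability as $Q\to\infty$. Suppose that, with probability tending to one, some posterior with bounded divergence satisfies $n(\sigma-\lambda\hs)\ge\Delta$. Taking $\delta=1/2$ in the definition then gives $\psi_\lambda(Q)=\Omega(\Delta)$.

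\subsection{Below the Threshold}

The posterior spends a small mass on confusing precisely those classes whose rare mistakes the sample has missed. Let $t=t_*$ and $k=\lfloor Q/2\rfloor-1$. Take two classes $p_0,q_0$ and two disjoint sets $I,J$ of $k$ other classes. The classifier $f_0$ sends an interval of length $t/n$ of each class of $I$ to $q_0$. It also sends $k$ disjoint intervals of length $t/n$ of class $p_0$ to the $k$ labels of $J$. For $(p,q)\in I\times J$, the classifier $f_{pq}$ sends the whole class $p$ to $q$. The prior gives mass $1/2$ to $f_0$ and is otherwise uniform on the $f_{pq}$.

For $j\in I\cup J$, let $N_j$ count the examples in the interval attached to $j$. Let $I_0\subseteq I$ and $J_0\subseteq J$ be the sets where $N_j=0$. The counts are within total variation distance $O(Q/n)$ of independent Poisson variables of mean $t$. Hence
\[
|I_0|\sim|J_0|\sim ke^{-t},\qquad\sum_{j\in I}N_j^2\sim\sum_{j\in J}N_j^2\sim k(t+t^2).
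\]
Put $a=\sqrt{k(t+t^2)}/n$ and $\alpha=a\sqrt{|I_0||J_0|}$, so that $\alpha\to0$. The posterior spreads mass $\alpha$ uniformly over the $f_{pq}$ with $(p,q)\in I_0\times J_0$, and gives the rest to $f_0$. With probability tending to one, its density is at most $2$, so $K\le\ln2$.

The matrix $\CSG$ consists of three blocks of rank one, namely $(I\setminus I_0)\times\{q_0\}$, $\{p_0\}\times(J\setminus J_0)$ and $I_0\times J_0$. They share no row and no column, and each has norm $\sim a$. Thus $\hs\sim a$.

In $\CG$ these blocks are connected. Let $\gamma=t/(na)$, so that $k\gamma^2=t/(1+t)$. Let $v$ equal $1$ at $q_0$, $\gamma/\ls$ on $J\setminus J_0$, $\gamma/(\ls-1)$ on $J_0$, and $0$ elsewhere. The coordinates of $\CG v$ are equivalent to
\begin{align*}
a\gamma&=\ls a\cdot\frac\gamma{\ls}&&\text{on }I\setminus I_0,\\
a\gamma+\frac{a\gamma}{\ls-1}&=\ls a\cdot\frac\gamma{\ls-1}&&\text{on }I_0,\\
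ak\gamma^2\Big(\frac{1-e^{-t}}{\ls}+\frac{e^{-t}}{\ls-1}\Big)&=\ls a&&\text{at }p_0.
\end{align*}
The last equality is $e^{-t}=\Lambda(\ls,t)$. So $\|\CG v\|\sim\ls a\|v\|$, and $n(\sigma-\lambda\hs)\ge(\ls-\lambda-o(1))\,na$. As $na=\Theta(\sqrt Q)$, this proves the lower bound in (a).\qed

\subsection{Just Above the Threshold}

We add one level to the previous example. Replace $q_0$ by a set $M$ of labels and add a class $p_1$. The sizes are now $|J|=|M|=k=\lfloor\sqrt Q\rfloor$ and $|I|=\lceil e^{-t}k^2\rceil$, which fit among $Q$ classes for large $Q$. For $q\in M$, the classifier $f_q$ acts like $f_0$ with $q$ in place of $q_0$. It also sends $k$ disjoint intervals of length $t/n$ of class $p_1$ to the $k$ labels of $M$. None of the intervals depends on $q$. Let $M_0\subseteq M$ be the labels whose interval in class $p_1$ contains no example, so $|M_0|\sim ke^{-t}\sim|I|/k$.

The prior mass of $f_0$ is now spread uniformly over the $f_q$ with $q\in M$, and its posterior mass over those with $q\in M_0$. The definitions of $a$, $\alpha$ and $\gamma$ are unchanged, and $K$ stays bounded. The empirical matrix has four blocks: $(I\setminus I_0)\times M_0$, $\{p_0\}\times(J\setminus J_0)$, $I_0\times J_0$ and $\{p_1\}\times(M\setminus M_0)$. Again they share no row or column and each has norm $\sim a$, so $\hs\sim a$.

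In $v$, replace the coordinate at $q_0$ by the value $|M_0|^{-1/2}$ on $M_0$. The coordinates of $\CG v$ on $I$ are asymptotically multiplied by $\sqrt{k/|I|}$, which preserves their norm. There is a new coordinate $t\sqrt{|M_0|}\,(1-\alpha)/n$ at $p_1$. Hence
\[
\frac{\sigma^2}{a^2}\ge\ls^2+\frac{te^{-t}}{(1+t)\|v\|^2}-o(1),\qquad\|v\|^2\to1+\frac t{1+t}\Big(\frac{1-e^{-t}}{\ls^2}+\frac{e^{-t}}{(\ls-1)^2}\Big)<7 .
\]
Now $te^{-t}/(1+t)>0.19$ and $1.44+0.19/7>1.21^2$. As $na=\Theta(Q^{1/4})$, this proves the lower bound in (b).\qed

\subsection{Large Leading Constants}

Form $k=\lfloor Q/2\rfloor$ disjoint pairs of classes $(p_i,q_i)$, and fix in each class $p_i$ an interval of length $\beta=(\ln k)/(4n)$. A classifier drawn from the prior sends the $i$-th interval to $q_i$ with probability $\epsilon=1/(16\lambda)$, independently over $i$.

An interval contains no example with probability $(1-\beta)^n\ge k^{-1/2}$. By Chernoff's bound, it contains more than $2\ln k$ examples with probability at most $k^{-3/2}$. So, with probability tending to one, some interval is empty and none has more than $2\ln k$ examples. Let $\Qf$ be the prior conditioned on erring on that empty interval. Then $K=\ln(1/\epsilon)$, $\sigma=\beta$ and $\hs\le8\epsilon\beta$. Thus $n(\sigma-\lambda\hs)\ge(\ln k)/8$, which proves the lower bound in (c).\qed

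\section{Discussion and Future Work}\label{sec:disc}

We have not determined the order of $\psi_\lambda(Q)$ at $\lambda=\ls$, nor for $1.21<\lambda\le3$. The second example of Section~\ref{sec:low} suggests that more levels produce more thresholds, with smaller exponents. We do not know the least $\lambda$ beyond which the growth is logarithmic, or whether the factor $\sqrt{\ln Q}$ in Theorem~\ref{th:main}(b) is needed.

Our lower bounds concern guarantees expressed through $\|\CSG\|$, and those of Theorem~\ref{th:main} use large samples and small norms. Other statistics of the sample, or a restricted range of $m_-$, might lead to different thresholds.

Finally, the constant $c_\lambda$ that our proof gives in Theorem~\ref{th:log} is large. For numerical certificates and training objectives, Theorem~\ref{th:add} is the one to use at present. A logarithmic bound with small constants would be valuable for problems with thousands of classes.

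\section{Conclusion}

For the confusion norm of the Gibbs classifier, the leading constant of a PAC-Bayes bound governs its dependence on the number of classes. The optimal term is $\sqrt Q$ below $\ls=1.2004\ldots$, it drops to about $Q^{1/4}$ just above $\ls$, and it is $\ln Q$ beyond $3$. All the upper bounds come from comparing the two norms directly, using that confusion matrices are nonnegative, without estimating the matrix itself.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:poisson}}

By homogeneity, take $b=1$. Define $t$ by $1/t=\sum_i\E Z_i^2$, and let $(\Pi_s)$ be a Poisson process of rate $1$. The function $\chi(z)=(1-\ls z)_+^2$ is convex and has a concave derivative.

\paragraph{Poisson comparison.}
We claim that $\E\chi(Z)\le\E\chi(\Pi_t/t)$. The Poisson bound of \citet[Th.~2.4]{Pin} covers cubes of positive parts. We need squares, so we give an argument.

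If $S_k$ is a sum of $k$ independent copies of a nonnegative variable and $h$ is convex, then $k\mapsto\E h(S_k)$ is convex. Indeed, $h(s+x+y)-h(s+x)-h(s+y)+h(s)\ge0$ for $x,y\ge0$. By Jensen's inequality, $\E\chi(Z)$ can only grow when each $Z_i$ in turn is replaced by the sum of a Poisson$(1)$ number of independent copies. The result is the value $L_1$ of a compound Poisson process $(L_s)$, whose jump measure $\pi$ satisfies $\int z\,d\pi=1$ and $\int z^2d\pi=1/t$.

The map $z\mapsto(\chi(y+z)-\chi(y))/z=\int_0^1\chi'(y+uz)\,du$ is concave. Jensen's inequality for the probability measure $z\,d\pi(z)$ gives, for every $y$,
\[
\int\big(\chi(y+z)-\chi(y)\big)\,d\pi(z)\le t\big(\chi(y+1/t)-\chi(y)\big).
\]
With $L$ and $\Pi$ independent, $s\mapsto\E\chi(L_s+\Pi_{t(1-s)}/t)$ therefore has a nonpositive derivative on $[0,1]$. The claim follows.

\paragraph{The role of $\ls$.}
Next, $\E\chi(\Pi_t/t)\le\Lambda(\ls,t)$ for all $t>0$. For $t\le6/5$, the left side equals $e^{-t}$, and this follows from \eqref{eq:star}. For $t\ge6/5$, monotonicity in $\lambda$ reduces it to
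\[
h(t)=\E\Big(1-\frac{6\Pi_t}{5t}\Big)_+^2\le\Lambda(6/5,t)=0.088+\frac{0.288}t .
\]
Both sides are nonincreasing in $t$. For $h$, this is Jensen's inequality and the identity $\E[\Pi_t/t\mid\Pi_{t'}]=\Pi_{t'}/t'$ for $t<t'$. So it is enough to check $h(t)\le\Lambda(6/5,t')$ for the following intervals $[t,t']$, where each $h(t)$ is a sum of at most four terms.
\[
\begin{array}{c|cccccc}
t&6/5&4/3&8/5&2&3&4\\
t'&4/3&8/5&2&3&4&\infty\\\hline
h(t)\le&0.302&0.268&0.223&0.179&0.113&0.080\\
\Lambda(6/5,t')&0.304&0.268&0.232&0.184&0.160&0.088
\end{array}
\]
Since $\E Z^2=1+1/t-\sum_i(\E Z_i)^2\ge1+1/t-\eta$, we conclude that
\begin{equation}\label{eq:untr}
\E\phi(1,Z)\le\frac{\E\chi(Z)-\Lambda(\ls,t)}{\ls(\ls-1)}+\ls\eta\le\ls\eta .
\end{equation}

\paragraph{Truncation.}
Let $Z'=\sum_i\min(Z_i,1/\eta)$ and $\Delta=\E(Z-Z')$. Whenever $Z\ne Z'$, we have $Z\ge1/\eta$. Hence
\[
\E\phi_\eta(1,Z)\le5-\E\big[Z\min(Z,\eta^{-3})\big]\le5-\Delta/\eta,
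\]
and we may assume $\Delta\le5\eta$. Then \eqref{eq:untr} applies to $Z'+\Delta$, with $\Delta$ cut into five constant terms. Also, $\E Z'^3\le\eta^{-2}+3\eta^{-1}+1\le5\eta^{-2}$. Finally,
\[
\phi_\eta(1,Z)\le\phi_\eta(1,Z')\le\phi(1,Z'+\Delta)+\Delta\big(2\ls(Z'+\Delta)+10\big)+\ls\eta^3Z'^3 .
\]
The expectation of the right side is at most $(16\ls+50)\eta\le70\eta$.\qed

\subsection*{Proof of Proposition \ref{prop:add}}

We use the distributions of Section~\ref{sec:low}, with $n=m_-$. Let $k$ be the largest even integer with $3k+1\le Q$. Take distinct classes $q_0$ and $p_i,p_i',q_i$ for $1\le i\le k$. The classifier $f_0$ sends an interval of length $k^{-1/2}$ of each $p_i$ to $q_0$. The classifier $f_1$ sends each class $p_i$ to $q_i$. For $1\le j\le k$, the classifier $h_j$ sends all the classes $p_i'$ to $q_j$. The prior gives mass $1/3$ to $f_0$, $1/3$ to $f_1$, and is otherwise uniform on the $h_j$.

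Let $z_i$ be the empirical frequency of the $i$-th interval minus $k^{-1/2}$. From each pair $\{2i-1,2i\}$, put in $J$ an index with the smaller value of $z$. The posterior moves the mass of the $h_j$ uniformly onto $j\in J$, so $K\le\ln2$.

Consider the normalized indicators of the row sets $\{p_i\}_{i\in J}$, $\{p_i\}_{i\notin J}$, $\{p'_i\}_i$, and of the column sets $\{q_0\}$, $\{q_i\}_{i\in J}$, $\{q_i\}_{i\notin J}$. In these bases, $3\CG$ is the orthogonal sum of
\[
\mathbf M=\begin{pmatrix}1/\sqrt2&1&0\\1/\sqrt2&0&1\\0&\sqrt2&0\end{pmatrix}
\]
and of a matrix of norm at most $1$. The matrix $\mathbf M\mathbf M^\top$ is irreducible, and its top eigenvalue $\rho>2$ is simple. The leading singular vectors $u,v$ of $\mathbf M$ are positive, and the second row of $\mathbf M\mathbf M^\top u=\rho u$ gives $u_1=(2\rho-3)u_2>u_2$.

The matrix $3\CSG$ is obtained by adding $z$ to the column $q_0$ of $3\CG$. The top singular value is separated from the others by an absolute constant, so first-order perturbation gives
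\[
3(\hs-\sigma)\le\frac{v_1}{\sqrt{2k}}\Big[(u_1+u_2)\sum_iz_i-(u_1-u_2)\sum_{i\le k/2}|z_{2i}-z_{2i-1}|\Big]+O(\|z\|^2).
\]
The $z_i$ are {\it i.i.d.} and centered, with variance $s^2=\Theta(1/(n\sqrt k))$. Since $n\ge\sqrt k$, their fourth moment is $O(s^4)$. H\"older's inequality then gives $\E|z_2-z_1|=\Omega(s)$. For large $k$, the inequalities of Chebyshev and Markov show that, with probability at least $3/4$,
\[
\sum_iz_i=O(s\sqrt k),\qquad\sum_{i\le k/2}|z_{2i}-z_{2i-1}|=\Omega(sk),\qquad\|z\|^2=O(s^2k).
\]
On this event, $\sigma-\hs\ge\Omega(s\sqrt k)-O(s)-O(s^2k)$. Since $s^2k=\Theta(\sqrt Q/n)$, the first term dominates when $c_1$ is large.\qed

\end{document}
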